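# Saddle-to-Saddle Dynamics of Shallow ReLU Networks: Recycled Escape Neurons and Exponentially Many Plateaus

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many saddle points gradient flow can visit when a one-hidden-layer, scalar-output ReLU network is trained on the empirical squared loss from vanishing initialization. Wu, Şimşek and Ged proved that each such saddle contains a neuron of zero amplitude. They described training as using up small neurons until none is left. We show that this description cannot be strengthened to a bound in terms of the width, because one neuron can return to zero and trigger escape after escape. For fixed width $m\ge2$ and input dimension $d\ge3$, the largest number of saddle levels visited on $n$ samples is $\Omega(n^{(m-1)(d-2)})$ and $O(n^{(m-1)(d-1)})$. For two neurons in unrestricted dimension, it is $2^{\Theta(n)}$. The lower bounds hold on open sets of data and for every choice of the ReLU derivative at zero. With two neurons, they hold with probability at least $1/20$ under Gaussian initialization.

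## 1 Introduction

Networks trained from small initialization often learn in stages. The loss stalls near a saddle point, drops, and stalls again. A basic question about this process is how many stages it can have.

For shallow scalar-output ReLU networks, Wu et al. (2025) determined the form of the saddles involved. Each contains an *escape neuron* whose parameters are all zero, and leaving the saddle requires such a neuron to move. In their account, small neurons grow group by group, and training ends when the supply is exhausted. This suggests that a network of width $m$ has at most about $m$ plateaus.

We show that the supply can be replenished. A neuron that has reached macroscopic size can shrink back to the initialization scale, change the sign of its output weight, and grow again. Each sign change costs a full plateau. The other neurons can force a number of sign changes that is exponential in the number of parameters.

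### 1.1 Related Work

**Stationary Points.** We use the directional notion of stationarity adopted by Wu et al. (2025). Their Theorem 4.2 implies that, for scalar output, a stationary point with no zero output weight is a local minimum. Their Corollary 4.6 deduces that saddles reached from vanishing initialization have a zero neuron. Our examples agree with these theorems and limit what can be inferred from them.

**Training Dynamics.** Maennel et al. (2018) described the early alignment of small ReLU neurons, and Kumar and Haupt (2024) studied alignment near saddles. Complete trajectories, with very few saddles, are known for orthogonal inputs (Boursier et al., 2022) and correlated inputs (Chistikov et al., 2023). Bantzis et al. (2026) analyze the first escape in deep networks.

The return of a unit to zero is not a new idea. It occurs in diagonal linear networks (Pesme and Flammarion, 2023), and the framework of Kunin et al. (2025) allows it. In diagonal networks, however, a saddle's loss is determined by its support, so the architecture alone bounds the number of levels. We know of no earlier example in which a ReLU network of bounded width visits an unbounded number of saddles.

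**Long Optimization Paths.** Exponentially long paths are known for the simplex method (Klee and Minty, 1972) and the Lasso (Mairal and Yu, 2012). Du et al. (2017) designed a function on which gradient descent needs exponential time to pass linearly many saddles. We borrow the idea of a valley that follows an iterated zigzag from Nesterov's Chebyshev–Rosenbrock function (Gürbüzbalaban and Overton, 2012). The corners of that valley are Clarke stationary, so a flow may stop at them. Our valley avoids this, lies inside a training loss, and survives perturbation of the data.

### 1.2 Main Contribution

- We prove lower and upper bounds on the number of visited saddle levels, with exponents $(m-1)(d-2)$ and $(m-1)(d-1)$.
- We show that two neurons, the smallest possible number, can visit $2^{\Theta(n)}$ saddles with constant probability under Gaussian initialization.
- We show that all these saddles can share the same escape neuron, so successive plateaus need not add neurons to the learned function.

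## 2 Setup

**Network Architecture.** With $\rho(t)=\max(t,0)$, the network is
$$f(x)=\sum_{j=1}^m h_j\rho(w_j\cdot x),\qquad x\in\mathbb R^d.$$
Its parameters are $P=(w_j,h_j)_{j\le m}$.

**Loss Function.** For samples $(x_k,y_k)_{k=1}^n$, put $e_k=f(x_k)-y_k$ and $\mathcal L=\frac12\sum_ke_k^2$.

**Gradient Flow.** A *flow* is a locally absolutely continuous curve on $[0,\infty)$ that satisfies, at almost every time,
$$\dot w_j=-h_jg_j,\qquad \dot h_j=-w_j\cdot g_j,\qquad g_j=\sum_ke_k\theta_{jk}x_k. \tag{1}$$
Here $\theta_{jk}$ is $1$ if $w_j\cdot x_k>0$, is $0$ if $w_j\cdot x_k<0$, and is any number in $[0,1]$ otherwise. Flows exist, since Clarke subgradient flows satisfy (1).

An absolutely continuous function has zero derivative almost everywhere on its zero set. The chain rule therefore holds for every choice of $\theta$, and gives
$$\tfrac{d}{dt}\mathcal L=-\|\dot P\|^2,\qquad h_j^2-\|w_j\|^2=\text{constant}. \tag{2}$$

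For a direction $A$ and each $\sigma>0$, let $P_\sigma$ be any flow with $P_\sigma(0)=\sigma A$. Vanishing initialization is the limit $\sigma\to0$ with the data and $A$ fixed.

## 3 Saddle Points Along the Flow

### 3.1 Identifying Visited Saddles

**Definition 3.1** (Wu et al., 2025). A point is *stationary* if all one-sided directional derivatives of $\mathcal L$ there are nonnegative. It is a *saddle* if it is stationary and is neither a local minimum nor a local maximum.

**Definition 3.2.** The family $(P_\sigma)$ *visits* a saddle $\overline P$ if $\inf_t\|P_\sigma(t)-\overline P\|\to0$. It *has a plateau* at $\overline P$ if there is $C>0$ such that, for every neighborhood of $\overline P$ and all sufficiently small $\sigma$, the flow spends time at least $C\log(1/\sigma)$ in that neighborhood.

Let $\mathcal N(m,d,n)$ be the largest number of distinct loss values among visited saddles. The maximum is over datasets, directions and families of flows.

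### 3.2 Bounding Their Number

**Proposition 3.3.** For $n\ge d\ge2$,
$$\mathcal N(m,d,n)\le\min\left\{3^n,\ 3\Big(\frac{2\mathrm e\,n}{d-1}\Big)^{d-1}\right\}^{m-1}.$$

The proof, in Appendix A, counts activation patterns and uses almost nothing about the dynamics. Nevertheless, the bound is nearly attained.

## 4 Main Results

We treat arbitrary width in Section 4.1 and Gaussian initialization in Section 4.2. Section 4.3 explains the mechanism.

### 4.1 A Lower Bound at Every Width

**Theorem 4.1.** Let $m\ge2$, $d\ge3$ and $K\ge1$ be integers, and let
$$n\ge130K(m-1)d,\qquad N=K^{(m-1)(d-2)}.$$
There are a nonempty open set of $n$-sample datasets and a nonempty open set of directions $A$ for which every family of flows has the following properties.

1. It has plateaus, in order, at saddles $\overline P_1,\dots,\overline P_N$ with $\mathcal L(\overline P_1)>\dots>\mathcal L(\overline P_N)$.
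2. At each of these saddles, neuron $m$ is zero and all other neurons are nonzero.
3. Between consecutive plateaus in this list, there is a time at which every neuron has norm at least a positive constant independent of $\sigma$.

The proof occupies Appendices B–E.

**Corollary 4.2.** For fixed $m\ge2$ and $d\ge3$, there are $C_1,C_2>0$ such that, for large $n$,
$$C_1n^{(m-1)(d-2)}\le\mathcal N(m,d,n)\le C_2n^{(m-1)(d-1)}.$$
Moreover, in dimension three, $780(m-1)$ samples suffice for $2^{m-1}$ saddles.

**Remark 4.3.** By item 3, the small neurons are repeatedly exhausted, and further saddles still follow. Taking $m=2$ and $d=3$ shows that no function of the architecture bounds the number of plateaus.

### 4.2 Two Neurons with Gaussian Initialization

The set of directions in Theorem 4.1 may have very small probability. With two neurons, the probability can be bounded below independently of $n$ and $d$.

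**Theorem 4.4.** Let $m=2$, $d\ge3$, $K\ge1$ and $n\ge130Kd$, and let $A$ have independent standard Gaussian entries. There is a nonempty open set of datasets on which, with probability at least $1/20$, the conclusions of Theorem 4.1 hold with $N=K^{d-2}$, up to exchanging the two neurons.

This is proved in Appendix F. Taking $K=2$ and $d=\lfloor n/260\rfloor$ gives the following.

**Corollary 4.5.** For $n\ge780$,
$$2^{\lfloor n/260\rfloor-2}\le\max_d\mathcal N(2,d,n)\le3^n.$$

The width is optimal, because a single neuron can visit no saddle except the origin.

### 4.3 How an Escape Neuron Is Recycled

This subsection is informal. We call the first $m-1$ neurons *carriers*. Their directions provide $D=(m-1)(d-1)$ coordinates $z_1,\dots,z_D$.

The samples confine these coordinates to a narrow valley. Within a carrier, each coordinate is a zigzag function of the preceding one. The last coordinate of one carrier is copied to the first coordinate of the next. As $z_1$ advances, $z_D$ therefore oscillates exponentially many times. Steep slopes push the flow through the corners of the valley, while selected straight stretches are almost flat.

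The last neuron is active on a single sample, whose residual is approximately $z_D+c$, where $c$ is that neuron's output. On an almost flat stretch, this residual blocks the carriers until $c$ compensates for it. Hence $c$ must oscillate too. By (2), its sign can change only when the neuron has shrunk to size $O(\sigma)$. This takes time of order $\log(1/\sigma)$, during which the carriers settle at a saddle.

## 5 Summary and Discussion

Escape neurons determine the form of the saddles reached from vanishing initialization, but their number does not control the number of saddles. In the worst case, that number is close to the number of activation patterns.

Several questions remain. Our bounds differ by a factor of order $n^{m-1}$ for fixed $m$ and $d$. The construction does not cover $d=2$ or leaky activations. It also uses samples of very different scales, so it says nothing about typical data. It would be useful to find conditions on the data that prevent neurons from being recycled.

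# Appendix

## A Proof of Proposition 3.3

By (2), a visited saddle satisfies $|h_j|=\|w_j\|$ for every $j$. By the theorem of Wu et al. quoted in Section 1.1, some $h_j$ vanishes. So at most $m-1$ neurons are nonzero.

Let $F_j$ be the set of $w$ that have the same sign vector $(\operatorname{sign}(w\cdot x_k))_k$ as $w_j$. It is a relatively open cone on which $w\mapsto(\rho(w\cdot x_k))_k$ is linear. Let $Y_j$ be the span of its image.

For a nonzero neuron, $w_j$ can move in both directions along any vector in the span of $F_j$. Stationarity then makes the residual vector orthogonal to $Y_j$. The prediction vector lies in $\sum_jY_j$, so it is the orthogonal projection of the label vector onto that space. Thus $m-1$ sign vectors determine the loss.

There are at most $3^n$ sign vectors. Every nonzero one occurs, up to negation, on a generic affine hyperplane. An arrangement of $n$ hyperplanes in $\mathbb R^{d-1}$ has at most
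$$\sum_{i<d}2^i\binom ni\le\Big(\frac{2\mathrm e\,n}{d-1}\Big)^{d-1}$$
faces. This gives the second bound. ∎

## B A Model System

### B.1 The Potential

Put $M=m-1$, $D=M(d-1)$ and $s=15K$. Split $\{1,\dots,D\}$ into consecutive blocks $I_1,\dots,I_M$ of size $d-1$. Call $i<D$ a *cam* if $i$ and $i+1$ lie in the same block, and a *spring* otherwise. There are $M(d-2)$ cams, including $1$ and $D-1$.

For integers $|l|\le2s$, let $T_l(p)=(-1)^l(sp-2l)$. Define the zigzag $T$ by $T=T_l$ on *leg* $l$, the interval $|sp-2l|\le1$. The legs cover $[-4,4]$, and $|T|\le1$.

On leg $l$, every other $T_{l'}$ has absolute value at least $1$. Its sign is $(-1)^{l'}$ for $l'<l$ and $-(-1)^{l'}$ for $l'>l$. These signs sum to zero, so **$T(p)$ is the median of the numbers $T_l(p)$**. Set
$$V(p)=\sum_l|T(p)-T_l(p)|,\qquad W(p,q)=\sum_l|q-T_l(p)|-V(p).$$
Then $V$ is affine on each leg, and $W(p,T(p))=0$.

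Let $\Lambda_i=\{2,4,\dots,2K\}$ for cams $i<D-1$, and let $\Lambda_{D-1}=\{1,2,\dots,2K\}$. Let $S_i$ be continuous and piecewise linear, with slope $0$ where $\operatorname{dist}(sp,2\Lambda_i)<1/2$ and slope $1$ elsewhere.

For $z\in[-3,3]^D$ and $|c|\le10$, put $E=\rho(z_D+2)-2+c$ and
$$\begin{aligned}
\Phi(z,c)={}&\sum_{\text{cams }i}\big[\beta^{2i}W(z_i,z_{i+1})-\beta^{2i-1}S_i(z_i)\big]+\tfrac12\beta^{2D}E^2-\tau z_1\\
&+\sum_{\text{springs }i}\big[\tfrac12\beta^{2i}(z_i-z_{i+1})^2+\rho(z_{i+1}-2)+\rho(-z_{i+1}-2)\big].
\end{aligned}$$
The constants are
$$\eta=s^{-D}/100,\qquad\tau=\beta^{2D+1},\qquad\varepsilon=\beta^{2D+2},$$
where $\beta>0$ is sufficiently small in terms of $K,m,d$.

Write $|t|=2\rho(t)-t$. Write $V$ and each $S_i$ as an affine function plus one multiple of $\rho(p-p_0)$ for each breakpoint $p_0$. Every nonsmooth term of $\Phi$ then involves a *kink* $\rho(\psi)$ with $\psi$ affine in $z$.

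An *$\varepsilon$-gradient* is any vector $\gamma$ obtained as follows. Differentiate $\Phi$ formally in $z$, allowing any value in $[0,1]$ for $\rho'(\psi)$ whenever $|\psi|\le\varepsilon$. Then add a vector of norm at most $\varepsilon$.

A *model trajectory* is an absolutely continuous curve $(z,c)$ in the above domain that starts with $|z_1|\le\eta$ and satisfies
$$\dot z_i=-\mu_i\gamma_i \tag{3}$$
almost everywhere. Here $\gamma$ is an $\varepsilon$-gradient at the current point and the $\mu_i$ are positive constants.

### B.2 The Trajectory Follows a Track

Define the *track* $\hat z(z_1)$ by $\hat z_1=z_1$, by $\hat z_{i+1}=T(\hat z_i)$ for cams, and by $\hat z_{i+1}=\hat z_i$ for springs. The *tube* is the set where
$$|z_i-\hat z_i(z_1)|\le\eta_i:=(2s)^{i-D}\eta\quad\text{for all }i.$$

**Lemma B.1.**

1. Every $\varepsilon$-gradient has $|\gamma_1|\le2\beta$, and $\gamma_1\le-\beta/2$ if $z_1\le0$.
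2. If $i\ge2$ and $|z_i|\ge5/2$, then $\gamma_iz_i>0$.
3. If $\min_{i\ge2}\mu_i/\mu_1$ is sufficiently large, a model trajectory enters the tube before $z_1$ exceeds $2\eta$, and stays in it.

Items 1 and 2 remain true if, in the formal gradient, the spring factors $z_i-z_{i+1}$ and the factor $E$ are replaced by any numbers bounded by $21$.

*Proof.* Item 1 follows from $\gamma_1=-\beta S_1'+O(\beta^2)$.

Suppose $q-T(p)>\varepsilon$. By the median property, at least $2s+1$ terms of $\partial_qW$ equal $1$, and the remaining terms are at least $-1$. Hence $\partial_qW\ge1$. Symmetrically, $\partial_qW\le-1$ if $q-T(p)<-\varepsilon$. Apart from the bracket indexed by $i$, all contributions to $\gamma_{i+1}$ are $O(\beta^{2i+1})$. This proves item 2 for the coordinate following a cam. For the coordinate following a spring, the kinks with coefficient $1$ dominate.

For item 3, suppose $|z_i-\hat z_i|\le\eta_i$ and $z_{i+1}-\hat z_{i+1}\ge\eta_{i+1}$. Then $z_{i+1}\ge-1$. Also, $z_{i+1}$ exceeds $T(z_i)$ for a cam, or $z_i$ for a spring, by at least $\eta_1$. Therefore $\gamma_{i+1}\ge\beta^{2i}\eta_1/2$.

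The target $\hat z_{i+1}$ moves at speed at most $s^D\mu_1$. So the gap decreases at rate at least
$$\mu_{i+1}\beta^{2D}\eta_1/2-s^D\mu_1.$$
Negative gaps are symmetric. All gaps are initially at most $4$. By induction on $i$, all tube inequalities hold permanently after time $\eta/\mu_1$ if the ratios are large enough. In that time, $z_1$ moves by at most $\eta$. ∎

### B.3 Forces Along the Track

For a cam $i$, put $o_i=\operatorname{dist}(s\hat z_i(z_1),2\Lambda_i)$. Primes on $\hat z$ denote derivatives in $z_1$.

**Lemma B.2.** Let $z$ lie in the tube and let $\gamma$ be an $\varepsilon$-gradient.

(a) If $i$ is the first cam with $o_i>2/3$, then $v=(\hat z_1',\dots,\hat z_i',0,\dots,0)$ satisfies $\gamma\cdot v\le-\tau$.

(b) If all $o_i\le2/3$, then $v=\hat z'$ satisfies $\gamma\cdot v\le\beta^{2D}(z_D+c)v_D-\tau/2$.

(c) If all $o_i\le0.4$, then also $\gamma\cdot v\ge\beta^{2D}(z_D+c)v_D-2\tau$.

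*Proof.* Consider a cam with $o_i\le2/3$, lying on leg $l$. The only kink of $W$ whose argument can be within $\varepsilon$ of zero is $q-T_l(p)$. All other arguments have the same signs as on the track. The direction $(1,T_l')$ leaves the exceptional argument unchanged, and $W$ vanishes along the track. So this $W$ term contributes exactly zero to $\gamma\cdot v$.

Springs also contribute zero, since $v_i=v_{i+1}$ and their kinks are inactive in the tube.

All nonzero $v_i$ with $i<D$ are at least $1$, because the preceding cams lie on even legs. Thus the $S_i$ terms contribute nonpositively. In case (c) they contribute zero. The term $-\tau z_1$ contributes $-\tau$, and the additive error contributes at most $\varepsilon\|v\|\le\tau/2$ in absolute value. Since $E=z_D+c$ in the tube, (b) and (c) follow.

In case (a), cam $i$ contributes $v_i(-\beta^{2i-1}+O(\beta^{2i}))\le-\tau$. Later terms do not involve $z_1,\dots,z_i$. ∎

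### B.4 Forced Sign Changes

An *address* $\mathbf l$ assigns a leg $l_i\in\{2,4,\dots,2K\}$ to each cam. There are $N$ addresses. Let $J_{\mathbf l}$ be the set of $z_1$ for which $\hat z_i$ lies in leg $l_i$ for each cam $i<D-1$, and
$$\chi:=s\hat z_{D-1}-2l_{D-1}\in[-1.7,\,0.4].$$

Each even leg is mapped increasingly onto $[-1,1]$, and legs $1,\dots,2K$ lie in $[1/s,1/3]$. Hence the $J_{\mathbf l}$ are disjoint intervals in $[1/s,1/3]$. On $J_{\mathbf l}$:

- $\chi$ is an increasing affine function of $z_1$, with slope at most $s^{D-1}$;
- $o_i\le1/3$ for all cams $i<D-1$;
- $\hat z_D=|\chi+1|-1$.

Suppose a model trajectory as in Lemma B.1(3) reaches $z_1=1$. The *window* of $\mathbf l$ ends when $z_1$ first reaches the right endpoint of $J_{\mathbf l}$. It begins at the last earlier visit to the left endpoint. The windows are disjoint and are ordered in the same way as the intervals.

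**Lemma B.3.** Each window contains times $t_1<t_2$ with $c(t_1)>1/4$ and $c(t_2)<-1/4$.

*Proof.* The window starts with a crossing of $\chi\in[-1.7,-1.6]$ and ends with a crossing of $\chi\in[0.3,0.4]$. During either crossing, $v=\hat z'$ is constant, all $|v_i|\ge1$, and $z_1$ advances by some $\Delta>2\eta$. The quantity $\sum_iv_iz_i/\mu_i$ therefore increases by at least
$$\sum_i\frac{v_i^2\Delta-2\eta|v_i|}{\mu_i}>0.$$
Its derivative is $-\gamma\cdot v$, so $\gamma\cdot v<0$ at some time. Lemma B.2(c) then gives $(z_D+c)\operatorname{sign}v_D<2\beta$.

In the first crossing, $v_D<0$ and $z_D\le-0.3+\eta$. In the second, $v_D>0$ and $z_D\ge0.3-\eta$. Both claims follow. ∎

## C Realizing the Model with a Network

A sample $(x,y)$ *with weight* $\omega$ means the ordinary sample $(\sqrt\omega x,\sqrt\omega y)$. It contributes $\frac\omega2(f(x)-y)^2$ to the loss, and we call $f(x)-y$ its residual.

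We use three more small constants: a length scale $\delta$, a force scale $\kappa$, and a weight $\omega$. The weight is chosen after the other two. The neighborhood of the dataset is chosen last.

### C.1 Coordinates

For a quadratic polynomial $Q(t)$, let $[Q]\in\mathbb R^d$ be its coefficient vector, in increasing degree and padded with zeros. Let $b_j$ be the unit vector along $(1,j,j^2,0,\dots,0)$. Set
$$\nu_j=[-(t-j)(t-j-1)]\quad(j<M),\qquad \nu_M=[t(t-M)].$$
Let $\xi_j$ be the positive multiple of $[1/4-(t-j)^2]$ with $\xi_j\cdot b_j=1$. Direct computation shows the following.

- The vector $\nu_j$ is orthogonal to $b_j$, and to $b_{j+1}$ if $j<M$. Its products with the remaining vectors among $b_1,\dots,b_M$ are negative.
- We have $\xi_j\cdot b_{j'}<0$ for $j'\ne j$.
- We have $\xi_j\cdot\nu_M<0$ for all $j$, and $\nu_j\cdot\nu_M<0$ for $j<M$.

Choose a basis $(\lambda_i)_{i\in I_j}$ of $b_j^\perp$ whose last element is $\nu_j$. Take $\lambda_1=[(t-1)^2]$ and choose the remaining elements generically. Every element except the last then has nonzero product with each $b_{j'}$, $j'\ne j$. For $j\ge2$, the coefficient of the first basis element in $\nu_{j-1}$ is nonzero. Rescale that element so that the coefficient is $-1$.

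Let $a_i$ be the component of $\lambda_i$ orthogonal to the later elements of its block. Put $\delta_1=\delta$. Let $\delta_{i+1}=\delta\delta_i$ for cams and $\delta_{i+1}=\delta_i$ for springs. For $j\le M$ and $i\in I_j$, define
$$z_i=\frac{a_i\cdot w_j}{\delta_i\,b_j\cdot w_j},\qquad r_j=h_j\,b_j\cdot w_j,\qquad B_j=\frac{h_j}{b_j\cdot w_j}.$$
Let $\mathcal C_j$ be the cone where $b_j\cdot w_j>0$ and $|z_i|\le3$ for $i\in I_j$. Its angular radius is $O(\delta)$.

On $\mathcal C_j$, any vector $x$ satisfies $x\cdot w_j=(b_j\cdot w_j)\,x^{[j]}(z)$, where
$$x^{[j]}(z)=x\cdot b_j+\sum_{i\in I_j}\delta_i\frac{x\cdot a_i}{\|a_i\|^2}z_i.$$
In particular, $(\lambda_i/\delta_i)^{[j]}=z_i+O(\delta)$. Such estimates refer to the coefficients of the affine function. Equation (1) becomes
$$\dot z_i=-B_j\Big(\frac{\|a_i\|^2}{\delta_i^2}\,\partial_ig_j^{[j]}-z_i\,g_j^{[j]}(0)\Big),\qquad
\frac{\dot r_j}{r_j}=-\frac{g_j^{[j]}(z)}{B_j}-B_j\,g_j^{[j]}(0). \tag{4}$$

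Set $\mu_i=\kappa\|a_i\|^2/\delta_i^2$. The ratio condition in Lemma B.1(3) holds for small $\delta$.

### C.2 Samples

**The sample seen by neuron $m$.** Take $x_0=\nu_M/\delta_D+2b_M$, with label $2$ and weight $\kappa\beta^{2D}$. Put $c=h_m\rho(w_m\cdot x_0)$. For small $\delta$, carriers $j<M$ are inactive on $x_0$, so its residual is
$$e=r_M\rho(z_D+2)-2+c.$$

**Springs.** Let $i$ be the spring between blocks $j$ and $j+1$. Fix $\tilde b_j$ with $\tilde b_j\cdot b_j=\tilde b_j\cdot b_{j+1}=4$. Take the input $\nu_j/\delta_i+\tilde b_j$, with label $8$ and weight $\kappa\beta^{2i}$. Its affine functions on the two cones are $4+z_i+O(\delta)$ and $4-z_{i+1}+O(\delta)$. It is inactive on the other cones, and its product with $x_0$ is negative.

**Kinks.** The remaining terms of $\Phi$ are piecewise linear, and each involves a single block. Consider a term $C_\psi\rho(\psi)$ of block $j$, where $\psi=\psi_0+\sum_i\psi_iz_i$. Put
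$$x_\psi=\psi_0b_j+\sum_i\psi_i\lambda_i/\delta_i,$$
so that $x_\psi^{[j]}=\psi+O(\delta)$.

For small $\delta$, the hyperplane $x_\psi^\perp$ misses every other cone. Indeed, the direction of $x_\psi$ tends to that of $\pm\lambda_i$, where $i$ is the largest index occurring in $\psi$. This settles every case except $\lambda_i=\nu_j$ and the cone $\mathcal C_{j+1}$. In that case $\psi=z_i-T_l(z_{i-1})$, and
$$x_\psi^{[j+1]}=\pm s\,\lambda_{i-1}\cdot b_{j+1}/\delta_{i-1}+O(1),$$
which does not vanish on the cone.

After an arbitrarily small perturbation, $x_\psi\cdot x_0\ne0$. Use as input whichever of $\pm x_\psi$ has negative product with $x_0$. Give it weight $\omega$ and label $-\kappa C_\psi/\omega$. Up to a constant, a sample $x$ with this label and weight contributes
$$\kappa C_\psi f(x)+\tfrac\omega2f(x)^2 \tag{5}$$
to the loss.

**Linear corrections.** Three linear terms remain to be handled on $\mathcal C_j$. We must supply the affine part of block $j$. We must cancel the effect of the sign choices, using $\rho(-t)=\rho(t)-t$. We must also cancel the contribution of the other blocks' kink samples.

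Choose $d$ linearly independent inputs near $\xi_j$. They are active on $\mathcal C_j$, inactive on the other cones, and have negative product with $x_0$. Give them weight $\omega$. As in (5), their labels can produce any linear function on $\mathcal C_j$, and we choose them to produce the required one.

Appendices E and F add a few samples. The total per carrier will be at most
$$(d-2)(8s+1+4K)+d+5\le130Kd.$$
To reach exactly $n$ samples, add copies of a correction input with label $0$ and weight $\omega$. Every input other than $x_0$, including those added later, has negative product with $x_0$.

### C.3 The Resulting Forces

Call a state *admissible* if

- $w_j\in\mathcal C_j$ and $0<r_j\le2$ for $j\le M$;
- $|c|\le10$;
- neuron $m$ is strictly active on $x_0$ and strictly inactive on all other inputs.

Let $\kappa G_j$ be the contribution to $g_j$ of the samples in C.2.

**Lemma C.1.** Fix $\varepsilon_0\in(0,\varepsilon/4]$. For small $\delta$, any $\kappa\in(0,1]$, and small $\omega$, the following hold at all admissible states, throughout a neighborhood of the dataset.

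1. The coefficients of $G_j^{[j]}$ are bounded independently of $\delta,\kappa,\omega$.
2. The slopes $(\partial_iG_j^{[j]})_{j,\,i\in I_j}$ form an $\varepsilon_0$-gradient of $\Phi$, with the spring factors and $E$ replaced by the corresponding residuals. These residuals are bounded by $21$.
3. If all $|r_j-1|\le\varepsilon/10$, then $|e-E|\le2\varepsilon$ and the slopes form an $(\varepsilon/2)$-gradient of $\Phi$ itself.

*Proof.* Dropping the quadratic term of (5) changes $G_j$ by $O(\omega/\kappa)$ for fixed $\delta$. After the linear corrections, $G_j^{[j]}$ is a fixed finite sum of the intended affine functions, each with error $O(\delta)$. Their multipliers are bounded residuals or the prescribed coefficients, times the activation selections.

For small $\delta$, a selection can differ from the intended one only where the intended argument is within $\varepsilon_0/2$ of zero. This proves items 1 and 2. Under the hypothesis of item 3, the residuals differ from their intended values by less than $2\varepsilon$, and their coefficients are at most $\beta^2$.

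These estimates have slack. They depend only on bounded residuals and on directions in compact sets, so they survive small changes of the data. ∎

While neuron $m$ is active only on $x_0$, its input weight moves along $x_0$. Put $p=w_m\cdot x_0/\|x_0\|$. For a constant $C_0>0$,
$$\dot p=-C_0e\,h_m,\qquad\dot h_m=-C_0e\,p.$$
If $p(0)>|h_m(0)|$, it follows that
$$p=\sigma p_0\cosh\phi,\qquad h_m=\sigma p_0\sinh\phi,\qquad\dot\phi=-C_0e, \tag{6}$$
where $p_0>0$ is independent of $\sigma$. In particular, $\dot c$ has the sign of $-e$. Since $|e-c|<9$ at admissible states, the bound $|c|\le10$ is preserved.

## D From the Model to Saddle Points

Say that a flow *runs the model* if (6) holds from time zero and there is a time $t_*$ with $|z_1(t_*)|\le\eta$ such that, from $t_*$ until $z_1$ first reaches $1$:

- the state is admissible;
- $|r_j-1|\le\varepsilon/10$ and $B_j\in[1/2,2]$ for all $j\le M$;
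- equation (3) holds.

Nothing is required after $z_1$ reaches $1$. During the run, $P$ lies in a compact set independent of $\sigma$, on which $z$ is a smooth function of $P$.

**Proposition D.1.** For either dataset of Appendices E and F, if $P_\sigma$ runs the model for all small $\sigma$, then conclusions 1–3 of Theorem 4.1 hold.

*Proof.* **The flow reaches $z_1=1$.** Otherwise, fix $\sigma$. By (2), there are times tending to infinity at which $\dot P\to0$, and hence $\gamma\to0$. Since $p\ge\sigma p_0$, also $e\to0$. Thus $\limsup|z_D+c|\le2\varepsilon$ along these times. This contradicts Lemma B.2(a) and (b). All $N$ windows therefore occur.

**Each window contains a long stall.** By Lemma B.3 and (6), between $t_1$ and $t_2$ the variable $\phi$ crosses the interval $|\phi|\le\frac12\log(1/\sigma)$ downward. Its speed is bounded. So the set of times in $[t_1,t_2]$ with
$$|\phi|\le\tfrac12\log(1/\sigma)\quad\text{and}\quad e>0$$
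has measure at least $C\log(1/\sigma)$ for some $C>0$.

At these times, neuron $m$ has norm $O(\sqrt\sigma)$ and $z_D\ge-2\varepsilon-O(\sigma)$. As $\hat z_D=|\chi+1|-1$ and $\chi\ge-1.7$, this forces $\chi\in[-0.1,0.4]$.

Discard the times at which (1) or (3) fails, or at which $\|\dot P\|^2>(\log(1/\sigma))^{-1/2}$. By (2), their measure is $O(\sqrt{\log(1/\sigma)})$. Call the remaining set $\Theta_\sigma$.

Let $\overline P$ be any accumulation point of $P_\sigma(t)$ with $t\in\Theta_\sigma$ and $\sigma\to0$. At $\overline P$, neuron $m$ is zero and $h_j=\|w_j\|>0$ for $j\le M$. Passing to a convergent subsequence of selections shows that $g_j=0$ for $j\le M$, with selections allowed in (1).

**The accumulation point is unique.** Consider the part of the tube with $z_1\in J_{\mathbf l}$ and $\chi\in[-0.1,0.4]$. On this connected set, every sample has a fixed nonzero activation sign on every carrier, except the kink samples for $z_{i+1}-T_{l_i}(z_i)$. Those samples have $C_\psi=2\beta^{2i}>0$, so their labels are negative.

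Put $u_j=h_jw_j$ and set neuron $m$ to zero. The fixed signs define an open convex set $\mathcal U$ of vectors $u=(u_j)_{j\le M}$. On $\mathcal U$, each nonexceptional sample contributes a convex quadratic. Each exceptional sample contributes a multiple of
$$\Big(\sum_j\rho(u_j\cdot x)-y\Big)^2,\qquad y<0,$$
which is also convex. The correction samples make the total strictly convex.

The equations $g_j=0$ say that zero is a subgradient. Hence $\overline P$ corresponds to the unique minimizer in $\mathcal U$. Together with $h_j=\|w_j\|$, this determines $\overline P$, which we denote by $\overline P_{\mathbf l}$. Consequently $P_\sigma\to\overline P_{\mathbf l}$ uniformly on $\Theta_\sigma$.

**This point is a saddle.** The carriers are at a local minimum when neuron $m$ is zero. Perturbing neuron $m$ changes the loss by $O(|h_m|\|w_m\|)$. So $\overline P_{\mathbf l}$ is stationary.

By closedness, zero is an $\varepsilon$-gradient there. Lemma B.2(b) gives $z_D\ge\beta s^{-D}/2>2\varepsilon$, and therefore $e>0$. Setting $(w_m,h_m)=t(x_0,\pm1)$ for small $t>0$ activates only $x_0$. It changes the loss by $\pm C't^2+O(t^4)$ with $C'>0$. Thus $\overline P_{\mathbf l}$ is a saddle, and the flow has a plateau there.

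**The levels are distinct.** In each window, before any time in $\Theta_\sigma$, the flow crosses $\chi\in[-1.1,-0.9]$. There Lemma B.2(a) bounds $\|\dot z\|$, and hence $\|\dot P\|$, below independently of $\sigma$. The length of the crossing is also bounded below. By (2), the loss drops by a fixed positive amount, so successive saddles have strictly decreasing losses.

Finally, at time $t_1$ of each window, $c>1/4$ and every $r_j$ is near $1$. This proves conclusion 3. ∎

## E Proof of Theorem 4.1

It remains to make the carriers grow before the model starts running. Put $\varepsilon'=\varepsilon/10$ and add the following.

**Radial samples.** For each $j\le M$, add $(\xi_j,1)$ with weight $k_j$, where $k_1=1$ and $k_j=2$ for $j\ge2$.

**A latch.** Add to $\Phi$ a piecewise linear function of $z_1$ with slope $(1-\varepsilon'/2)/\varepsilon'$ on
$$H=[-2-\varepsilon'/4,\,-2]$$
and slope zero elsewhere. Realize its two kinks as in C.2. Also add the input $-\lambda_1/\delta-b_1$, with label $0$ and weight $\kappa/\varepsilon'$. By the choice of $\lambda_1$, this input is inactive on the other cones and has negative product with $x_0$.

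Include the latch in $G_1$. The proof of Lemma C.1 still applies. Up to an arbitrarily small error and blurring of the endpoints of $H$, the latch adds
$$\frac{(1-\varepsilon'/2)\mathbf 1_H(z_1)-r_1\rho(-1-z_1)}{\varepsilon'} \tag{7}$$
to the first slope. This term vanishes for $z_1\ge-1/2$.

Choose $\kappa$ small and then $\delta\ll\kappa$. Take $A$ in a small neighborhood of the following point. The carriers have $h_j=\|w_j\|=1$, with $z_1=-5/2$ and all other $z_i=0$. The last neuron is $(w_m,h_m)=(x_0,0)$.

By (6), $p\ge\sigma p_0$, while the component of $w_m$ orthogonal to $x_0$ is constant. For a small enough neighborhood, neuron $m$ thus stays active only on $x_0$.

We now argue up to the first time that $z_1=1$, admissibility fails, or some $r_j$ falls to $r_j(0)/2$. By (2),
$$B_j-\frac{1+O(\delta^2)}{B_j}=\frac{h_j(0)^2-\|w_j(0)\|^2}{r_j}.$$
So $B_j$ is as close to $1$ as we wish. Equation (4) gives
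$$\Big|\frac{\dot r_j}{r_j}-2k_j(1-r_j)\Big|\le\frac{\varepsilon'}{10},\qquad
-\frac{\dot z_i}{\mu_i}=B_j\,\partial_iG_j^{[j]}+O(\delta/\kappa). \tag{8}$$

The first estimate shows that $r_j$ increases until it is within $\varepsilon'/10$ of $1$, and then stays there. By the second estimate, Lemma C.1(2) and Lemma B.1(1)–(2), the velocity points inward at $|z_i|=3$ for $i\ge2$ and at $z_1=-3$. Hence the only possible stopping event is $z_1=1$.

By (8), every $r_j$ with $j\ge2$ reaches $1-\varepsilon'$ by time $\frac13\log(\sigma^{-2})+O(1)$. The logarithmic growth rate of $r_1$ is at most $2.1$, so $r_1$ is still $o(1)$ at that time.

While $r_1\le1-\varepsilon'$, the term (7) is at least $1/4$ on $H$. This exceeds the remaining force, which is at most $2\beta$. Therefore $z_1$ cannot cross $H$ until all radii are within $\varepsilon'$ of $1$.

Once $r_1\ge1-\varepsilon'/10$, the term (7) is nonpositive everywhere. By Lemma B.1(1), $z_1$ reaches $0$ at some time $t_*$ and cannot become negative again. From then on the latch is inactive, and Lemma C.1(3) together with (8) gives (3). The flow runs the model, so Proposition D.1 applies. ∎

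## F Proof of Theorem 4.4

Here $M=1$. Let $b,\nu$ be any orthonormal pair, and use them in place of $b_1,\nu_1$. Consider the event that $A$ satisfies
$$h_1>0,\quad b\cdot w_1>\alpha\|w_1\|,\quad b\cdot w_2<-\alpha\|w_2\|,\quad \nu\cdot w_2>|h_2|+\alpha\|w_2\|. \tag{9}$$
As $\alpha\to0$, its probability tends to $\frac12\cdot\frac12\cdot\frac12\cdot\frac14=\frac1{32}$. The event with the neurons exchanged is disjoint from it. Fix $\alpha>0$ so that their union has probability at least $1/20$. By symmetry, assume (9).

**The data.** Choose the basis $(\lambda_i)$ of $b^\perp$ with $\lambda_D=\nu$ and all elements within angle $\alpha/8$ of $\nu$. Replace $\xi_1$ by
$$\xi=b-\tfrac52\delta_D\nu.$$
Then $\xi\cdot x_0=-1/2$, and the direction $\xi$ has coordinates $z^\circ=(0,\dots,0,-5/2)$. The construction in C.2 and Lemma C.1 apply unchanged. Add the sample $(\xi,1)$ with weight $1$, and use no latch. This time choose $\delta$ first and $\kappa$ afterward.

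**The second neuron sees only $x_0$.** Every other input $x$ is within angle $\alpha/4$ of $-\nu$ or of $b$, and satisfies $x\cdot x_0<0$. By (6), $x\cdot w_2$ is at most $x\cdot w^*$, where $w^*$ is obtained from $w_2(0)$ by lowering $p$ to $\sigma p_0\ge p(0)-|h_2(0)|$. By (9),
$$\|w^*\|\le\|w_2(0)\|,\qquad \nu\cdot w^*\ge\tfrac\alpha2\|w_2(0)\|,\qquad b\cdot w^*\le-\tfrac\alpha2\|w_2(0)\|$$
for small $\delta$. Hence $x\cdot w_2<0$ at all times.

**The first neuron aligns and grows.** Drop the subscript $1$ and put $R=h\,\xi\cdot w$. While $\xi\cdot w>0$ and $h\|w\|$ and $c$ are bounded,
$$g=(R-1)\xi+O_\delta(\kappa).$$
While also $R\le1-\sqrt\kappa$, the vector $-g$ is within angle $O_\delta(\sqrt\kappa)$ of $\xi$.

It follows that $h$ and $\xi\cdot w$ increase, and that the cosine between $w$ and $\xi$ stays at least $\alpha/2$. In particular, $h\|w\|$ stays bounded. Since $\xi\cdot x_0<0$, we also have $w\cdot x_0\le O(\sigma)$, which keeps $|c|\le3$. The assumptions therefore persist until $R$ reaches $1-\sqrt\kappa$. This happens in finite time, because the growth rate of $\xi\cdot w$ is bounded below for fixed $\sigma$.

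At that time, the direction of $w$ is within $O_\delta(\sqrt\kappa)+O(\sigma)$ of $\xi$. So the state is admissible, and (2) gives $B=1+O(\delta^2+\sigma^2)$.

**The model starts.** At admissible states,
$$\dot R=-(R-1)\big((\xi\cdot w)^2+h^2\|\xi\|^2\big)-\kappa\big((w\cdot G)(\xi\cdot w)+h^2\,\xi\cdot G\big).$$
Here $w\cdot G=(b\cdot w)G^{[1]}(z)$ and $\xi\cdot G=G^{[1]}(z^\circ)$. By Lemma C.1(1), the last bracket is bounded independently of $\delta$ and $\kappa$.

After a further time $O(\log(1/\kappa))$, we therefore have $|R-1|\le C\kappa$, with $C$ independent of $\delta$ and $\kappa$. This bound then persists. In the meantime, $w$ moves by $O_\delta(\sqrt\kappa)$. For small $\kappa$ and $\sigma$, the coordinates $z$ are thus still within $\eta$ of $z^\circ$. Call this time $t_*$.

Since $\xi^{[1]}=1-\frac52\delta_D^2z_D$, the sample $(\xi,1)$ contributes only $O(|R-1|)=O(\kappa)$ to $\dot z$ in (4). From $t_*$ onward,
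$$-\dot z_i/\mu_i=B\,\partial_iG^{[1]}+O(\delta^2),\qquad r_1=1+O(\kappa+\delta^2).$$
Lemma C.1(3) gives (3), and Lemma B.1 preserves admissibility until $z_1=1$.

For nearby datasets, use the perturbed $\xi$, label and $x_0$ in the same argument. All estimates retain their slack. The flow runs the model, and Proposition D.1 completes the proof. ∎
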